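\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1\, }}{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bT}{\overline{\Theta}}

\begin{document}
\title{Efficient estimation for a signal-plus-noise model with unknown
frequencies from arbitrary discrete time observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

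\noindent\textbf{Abstract}: An integrated signal in additive Gaussian noise is
observed at deterministic, irregularly spaced instants. The signal and the
noise variance may both contain unknown frequencies. When the normalized Fisher
information is nondegenerate, we prove that the maximum likelihood estimator is
asymptotically normal, and minimax efficient for bounded losses, as soon as the
Chernoff distance between separated parameters tends to infinity, however
slowly. This condition is necessary for the existence of any uniformly
consistent estimator. We also find the critical growth of the loss function and
we treat Bayesian estimators. The main tool is a bound on the number of
near-aliases of a signal which holds for every sampling scheme. The result
contains the theorem of Dehay, El Waled and Monsan (2019), where frequencies
are excluded and the distance must grow linearly. For sums of sinusoids, our
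assumptions hold under every non-clustered scheme whose mean rate exceeds the
Nyquist rate.

\section{Introduction}

We are concerned with the process
\begin{equation}\label{model}
dX_t=f(\alpha,t)\,dt+\sigma(\beta,t)\,d\mathrm{W}_t,\qquad t\ge0,
\end{equation}
driven by a standard Wiener process. The deterministic functions $f$ and
$\sigma$ are known up to $\theta=(\alpha,\beta)\in\Theta=A\times B$. The sets
$A\subset\R^p$ and $B\subset\R^q$ are bounded, open and convex, and
$d:=p+q\ge1$. The initial value is independent of the noise and carries no
information on $\theta$. The data are the values of $X$ at deterministic
instants $0=t_0<\dots<t_n=T_n$, which may change with $n$.

For a continuous record, efficient estimation in this model goes back to
Ibragimov and Has'minskii (1981), who also obtain the rate $T^{3/2}$ for a
frequency. Later work covers unknown shapes (Golubev 1988, Serra 2026) and
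periodic diffusions (H\"opfner and Kutoyants 2011, Holbach 2016). In discrete
time, the limit theory of frequency estimators has been developed for
equidistant instants (Walker 1971, Hannan 1973) and for instants generated by
specific random mechanisms (Hall, Reimann and Rice 2000, L\'evy-Leduc, Moulines
and Roueff 2008).

The closest work is that of Dehay, El Waled and Monsan (2019). For unequal but
bounded delays, they show that the maximum likelihood and Bayesian estimators
in model~(\ref{model}) are asymptotically normal and locally asymptotically
minimax. Their smoothness assumption rules out the signal $\sin(\alpha t)$, and
they explicitly leave frequency estimation aside. They also need the normalized
Fisher information to converge, and the squared distance between separated
parameters to grow like $T_n$ for $\alpha$ and like $n$ for $\beta$. In
nonlinear regression, Wu (1981) proved that divergence of this distance is
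necessary for consistency. He proved its sufficiency for a finite parameter
set, and under additional conditions for a compact one.

Our purpose is to admit unknown frequencies in $f$ and in $\sigma^2$, and at
the same time to replace linear growth by mere divergence, which is then
necessary and sufficient. We assume neither bounded delays, nor convergence of
the information, nor a second derivative of $\sigma^2$. The difficulty is that
a frequency range contains about $T_n$ distinguishable values, so that a union
bound calls for a separation of order $\ln T_n$. We show that only a bounded
number of these values can produce nearly the same observations, whatever the
sampling scheme (a mild non-clustering condition is added when the variance has
unknown frequencies). To our knowledge this fact is new. The passage from it to
a deviation inequality follows the local entropy method of Le Cam (1973),
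Birg\'e (1983) and van de Geer (1990). Nondegeneracy of the information remains
a hypothesis, and an example shows that it must bear on the near-aliases as
well as on the true value.

Section~\ref{s:frame} gives the assumptions and the bound on the number of
near-aliases. Local asymptotic normality is proved in Section~\ref{s:lan}.
Sections~\ref{s:mle} and~\ref{s:bayes} contain the results on the maximum
likelihood and Bayesian estimators. In Section~\ref{s:trig} we check the
assumptions for sinusoids, on both sides of the Nyquist rate. Appendix~A
collects three lemmas on the likelihood, and Appendix~B proves the bound on the
number of near-aliases.

\section{Framework}\label{s:frame}

Write $T=T_n$, $\tau_i:=t_i-t_{i-1}$ and
$$f_i(\alpha):=\frac1{\tau_i}\int_{t_{i-1}}^{t_i}f(\alpha,t)\,dt,\qquad
g_i(\beta):=\frac1{\tau_i}\int_{t_{i-1}}^{t_i}\sigma^2(\beta,t)\,dt .$$
The increments $Y_i:=X_{t_i}-X_{t_{i-1}}$ are independent, with laws
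$\cN(\tau_if_i(\alpha),\tau_ig_i(\beta))$ and log-likelihood
$$\Lambda_n(\theta)=-\frac12\sum_{i=1}^n\ln\big(2\pi\tau_ig_i(\beta)\big)
-\sum_{i=1}^n\frac{(Y_i-\tau_if_i(\alpha))^2}{2\tau_ig_i(\beta)} .$$
We split $\alpha=(a,\omega)\in\R^{p-k}\times\R^k$ and
$\beta=(b,\lambda)\in\R^{q-l}\times\R^l$, where $\omega$ and $\lambda$ are the
unknown frequencies and $k,l\ge0$. Let $A_0$ and $B_0$ be the projections of
the closures $\overline A$ and $\overline B$ on the first factors.

\bigskip
\textbf{Assumption A1}\quad We have
$$f(\alpha,t)=S(a,\omega t,t),\qquad \sigma^2(\beta,t)=V(b,\lambda t,t),$$
where $S$ and $V$ are Borel functions on $A_0\times\R^k\times\R^+$ and
$B_0\times\R^l\times\R^+$, $2\pi$-periodic in each coordinate of the second
argument. They are differentiable in the first two arguments, and these
gradients are bounded and uniformly continuous, uniformly in $t$. The function
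$S$ is locally integrable in $t$, and $0<\inf V\le\sup V<\infty$.

\bigskip
\textbf{Assumption A2}\quad $T_n\to\infty$. When $l\ge1$, and only then, we
also require $\ln T_n=o(n)$ and the non-clustering condition
\begin{equation}\label{nc}
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\#\{i:\tau_i<\delta T_n/n\}=0 .
\end{equation}

\bigskip
Frequencies are measured in units of $1/T$. Accordingly we put
$|\alpha|_n:=|(a,T\omega)|$, $|\beta|_n:=|(b,T\lambda)|$ and
$|\theta|_n^2:=|\alpha|_n^2+|\beta|_n^2$. Consistency always refers to this
norm. The gradients $\nabla f_i$ and $\nabla g_i$ are taken with respect to
$(a,T\omega)$ and $(b,T\lambda)$. Let $M$ be a bound and $\varpi$ a modulus of
continuity for the gradients in A1, with also $1/M\le V\le M$. Since $t/T\le1$,
\begin{equation}\label{grad}
|\nabla f_i|\le M,\qquad
|\nabla f_i(\alpha)-\nabla f_i(\alpha')|\le\varpi(|\alpha-\alpha'|_n),
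\end{equation}
and the same holds for $g_i$. Vectors are rows and $^*$ denotes transposition.
The matrix of rates and the normalized Fisher information are
$$\delta_n:=\diag\big[T^{1/2}\Id_{p-k},\,T^{3/2}\Id_k,\,n^{1/2}\Id_{q-l},\,
n^{1/2}T\,\Id_l\big],$$
$$J_n(\theta):=\diag\bigg[\sum_{i=1}^n\frac{\tau_i}{T}\,
\frac{\nabla f_i^*\,\nabla f_i}{g_i}\ ,\
\frac1{2n}\sum_{i=1}^n\frac{\nabla g_i^*\,\nabla g_i}{g_i^2}\bigg].$$
The functions $J_n$ are bounded and equicontinuous for $|\cdot|_n$. We use the
pseudo-distances given by
$$\rho_p^2(\alpha,\alpha'):=\sum_{i=1}^n\frac{\tau_i}T
\big(f_i(\alpha)-f_i(\alpha')\big)^2,\qquad
\rho_q^2(\beta,\beta'):=\frac1n\sum_{i=1}^n\big(g_i(\beta)-g_i(\beta')\big)^2$$
and $D_n^2(\theta,\theta'):=T\rho_p^2(\alpha,\alpha')+n\rho_q^2(\beta,\beta')$.
By~(\ref{grad}) and convexity, $D_n(\theta,\theta')\le
M|(\theta'-\theta)\delta_n|$. Taylor's formula also shows that for each
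$\kappa>0$ there are $c,\nu_0>0$ such that $J_n(\theta)\ge\kappa\Id$ implies
\begin{equation}\label{local}
\begin{array}{ll}
\rho_p(\alpha,\alpha')\ge c|\alpha-\alpha'|_n&\mbox{ if }|\alpha-\alpha'|_n\le\nu_0,\\[2pt]
\rho_q(\beta,\beta')\ge c|\beta-\beta'|_n&\mbox{ if }|\beta-\beta'|_n\le\nu_0 .
\end{array}
\end{equation}
Throughout, $c$ and $C$ are positive constants which may change from line to
line and depend neither on $n$ nor on the parameter values. Inequalities are
meant for all large $n$.

The Chernoff distance is
$$H_n(\theta,\theta'):=\max_{0\le z\le1}h(z),\qquad
h(z):=-\ln\E_\theta\big[\ee^{z(\Lambda_n(\theta')-\Lambda_n(\theta))}\big].$$
The function $h$ is concave and vanishes at $0$ and $1$, so
$h(1/2)\le H_n\le2h(1/2)$. A Gaussian integration gives
$$h(1/2)=\sum_{i=1}^n\frac{\tau_i(f_i(\alpha)-f_i(\alpha'))^2}{4(g_i(\beta)+g_i(\beta'))}
+\frac12\sum_{i=1}^n\ln\frac{g_i(\beta)+g_i(\beta')}{2\sqrt{g_i(\beta)g_i(\beta')}},$$
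and therefore
\begin{equation}\label{equiv}
cD_n^2\le H_n\le CD_n^2 .
\end{equation}
The last two assumptions refer to a compact set $\K\subset\bT$ of true values.

\bigskip
\textbf{Assumption A3}\quad There is $\kappa>0$ such that, for large $n$, we
have $J_n(\theta')\ge\kappa\Id$ whenever $\theta'\in\bT$ and
$\rho_p(\alpha,\alpha')+\rho_q(\beta,\beta')\le\kappa$ for some $\theta\in\K$.

\bigskip
\textbf{Assumption A4}\quad For every $\nu>0$,
$$\mu_n(\nu):=\inf\big\{H_n(\theta,\theta'):\theta\in\K,\ \theta'\in\bT,\
|\theta-\theta'|_n\ge\nu\big\}\longrightarrow\infty .$$

\bigskip
For unbounded losses the speed of this divergence matters, through the index
$$\chi(\K):=\inf_{\nu>0}\ \liminf_{n\to\infty}\
\inf_{\substack{\theta\in\K,\ \theta'\in\bT\\ |\theta-\theta'|_n\ge\nu}}
\frac{H_n(\theta,\theta')}{\ln|(\theta'-\theta)\delta_n|}\ \in[0,\infty].$$
Here $|(\theta'-\theta)\delta_n|\ge\nu\min(T,n)^{1/2}\to\infty$, so
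$\chi(\K)>0$ implies A4.

\paragraph{Remarks}\quad

1) Assumption A3 holds if $J_n\ge\kappa\Id$ on $\Theta$ for large $n$. It also
allows the information to degenerate at points which do not resemble a point
of $\K$.

2) Let $\K\subset\Theta$, assume A1 and A2, and suppose that for $\theta\in\K$
and $\theta'\in\bT$
\begin{equation}\label{strong}
\rho_p(\alpha,\alpha')\ge c\min(1,|\alpha-\alpha'|_n),\qquad
\rho_q(\beta,\beta')\ge c\min(1,|\beta-\beta'|_n).
\end{equation}
Then A3 and A4 hold and $\chi(\K)=\infty$. Indeed, letting $\theta'\to\theta$
bounds $J_n$ from below on $\K$, and A3 follows by equicontinuity. With
$(u,v)=(\theta'-\theta)\delta_n\in\R^p\times\R^q$ we have
$H_n\ge c\min(T,|u|^2)+c\min(n,|v|^2)$, while $\ln|u|\le o(T)$ and
$\ln|v|\le o(n)$. Considering the larger of $|u|$ and $|v|$ gives
$\chi(\K)=\infty$.

3) The assumptions of Dehay, El Waled and Monsan (2019) imply A1 and A2 with
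$k=l=0$, the functions being extended to the closures by uniform continuity.
In their setting $J_n$ converges uniformly to a continuous positive definite
limit, and $\rho_p$, $\rho_q$ are bounded from below for separated arguments.
With~(\ref{local}), this yields~(\ref{strong}) for every compact
$\K\subset\Theta$. Their Theorem~1 is thus a special case of
Theorem~\ref{t:mle} below.

\bigskip
The following property, proved in Appendix B, is the key to the paper. It does
not use A4.

\begin{proposition}\label{p:alias}
Under A1--A3 there are $\epsilon_0\in(0,\kappa]$ and $N_0<\infty$ such that,
for large $n$ and all $\theta\in\K$, each of the sets of near-aliases
$$\{\alpha'\in\overline A:\rho_p(\alpha,\alpha')\le\epsilon_0\},\qquad
\{\beta'\in\overline B:\rho_q(\beta,\beta')\le\epsilon_0\}$$
is covered by $N_0$ balls of radius $2$ for the norm $|\cdot|_n$.
\end{proposition}

\section{LAN property of the model}\label{s:lan}

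Fix the true value $\theta$. For $w=(u,v)$ in the convex set
$\cW_n:=(\bT-\theta)\delta_n$, put $\theta':=\theta+w\delta_n^{-1}$,
$$Z_n(w):=\ee^{\Lambda_n(\theta')-\Lambda_n(\theta)},\qquad
H_n(w):=H_n(\theta,\theta'),\qquad D_n(w):=D_n(\theta,\theta').$$
Under $\Prob_\theta$ the variables
$W_i:=(Y_i-\tau_if_i(\alpha))/\sqrt{\tau_ig_i(\beta)}$ are independent and
standard Gaussian. With
$$e_i:=\sqrt{\tau_i/g_i(\beta)}\,\big(f_i(\alpha')-f_i(\alpha)\big),\qquad
\gamma_i:=1-g_i(\beta)/g_i(\beta'),$$
we have $\sum_i(e_i^2+\gamma_i^2)\le CD_n^2(w)$ and
\begin{equation}\label{logZ}
\ln Z_n(w)=\sum_{i=1}^n\Big[(1-\gamma_i)e_iW_i+\frac{\gamma_i}2(W_i^2-1)
-\frac{1-\gamma_i}2e_i^2+\frac{\gamma_i+\ln(1-\gamma_i)}2\Big].
\end{equation}
The normalized score at $\theta$, whose variance is $J_n(\theta)$, is
\begin{equation}\label{score}
\Delta_n:=\sum_{i=1}^n\Big(\sqrt{\frac{\tau_i}{Tg_i}}\,\nabla f_i\,W_i\ ,\
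\frac{\nabla g_i}{2\sqrt n\,g_i}(W_i^2-1)\Big).
\end{equation}

We write $\|\cdot\|_m$ for the norm of $L^m(\Prob_\theta)$ and we use the
following chaining inequality (van der Vaart and Wellner 1996,
Corollary~2.2.5). Let $m>d$, and let $\{U_w\}$ be a continuous random field on
a subset of $\R^d$ of diameter at most $\epsilon$, with
$\|U_w-U_{w'}\|_m\le K|w-w'|$. Then
\begin{equation}\label{chain}
\Big\|\sup_{w,w'}|U_w-U_{w'}|\Big\|_m\le C_{d,m}K\epsilon .
\end{equation}
The pointwise part of the next proof follows the computation of Dehay, El Waled
and Monsan (2019).

\begin{proposition}\label{p:lan}
Assume A1 and A2, and let the true values $\theta_n\in\bT$ be arbitrary. Define
$r_n$ by
$$\ln Z_n(w)=\Delta_nw^*-\frac12wJ_n(\theta_n)w^*+r_n(w).$$
For every $R>0$, $\sup\{|r_n(w)|:w\in\cW_n,\,|w|\le R\}$ tends to $0$ in
probability. Along any subsequence where $J_n(\theta_n)\to J$, the vector
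$\Delta_n$ converges in law to $\cN_d(0,J)$. Finally
$\E_{\theta_n}[Z_n(w)^{-1}]\le C$ for $|w|\le1$.
\end{proposition}

\begin{proof}
By~(\ref{grad}), uniformly in $i$ and $|w|\le R$,
$$e_i=\sqrt{\frac{\tau_i}{Tg_i}}\big(\nabla f_i\,u^*+o(1)\big),\qquad
\gamma_i=\frac1{\sqrt n}\Big(\frac{\nabla g_i\,v^*}{g_i}+o(1)\Big).$$
Insert this in~(\ref{logZ}), and use $\sum_i\tau_i=T$ and
$\gamma+\ln(1-\gamma)=-\gamma^2/2+O(|\gamma|^3)$. It follows that the mean and
the variance of $r_n(w)$ tend to $0$, uniformly in $|w|\le R$.

Take $m=d+1$. Lemma~\ref{l:incr} in Appendix A gives
$\|r_n(w)-r_n(w')\|_m\le C|w-w'|$ for $|w|,|w'|\le R$. Split this range into
$O(\epsilon^{-d})$ sets of diameter at most $\epsilon$. By~(\ref{chain}), the
largest oscillation of $r_n$ on these sets has $L^m$ norm at most
$C\epsilon^{1-d/m}$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the
first claim.

For $x<1/2$ and real $y$,
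$$\ln\E\big[\ee^{x(W_i^2-1)+yW_i}\big]=\frac{y^2}{2(1-2x)}-x-\frac12\ln(1-2x),$$
which equals $(y^2/2+x^2)(1+O(|x|))$ as $x\to0$. In $\Delta_nw^*$ and in
$-\ln Z_n(w)$ the coefficients of $W_i^2-1$ are $O(n^{-1/2})$. Summing over $i$
gives $\ln\E[\exp(\Delta_nw^*)]=wJ_nw^*/2+o(1)$ for each $w\in\R^d$, and
$\ln\E[Z_n(w)^{-1}]=O(1)$ uniformly for $|w|\le1$. The other two claims follow.
\end{proof}

\section{Efficient estimation}\label{s:eff}

Let $\cL$ be the class of even Borel functions $L\ge0$ on $\R^d$ which vanish
and are continuous at $0$, have convex sets $\{L<c\}$, and grow at most
polynomially. Such a function is continuous outside the boundaries of the sets
$\{L<c\}$ with $c$ rational, hence almost everywhere. Let $\xi$ be a standard
Gaussian vector in $\R^d$. As $J_n$ need not converge, we compare the risk of
an estimator $\bar\theta_n$ with the Gaussian risk at the same $n$:
$$\mathcal E_n(\theta):=\E_\theta\big[L\big((\bar\theta_n-\theta)\delta_n\big)\big]
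-\E\big[L\big(\xi J_n(\theta)^{-1/2}\big)\big].$$
Under A1--A3, if $\theta$ is interior to $\K$ and $\epsilon>0$ is small, every
sequence of estimators satisfies
\begin{equation}\label{hajek}
\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le\epsilon}\mathcal E_n(\theta')\ge0 .
\end{equation}
To see this, pass to a subsequence where $J_n(\theta)\to J$. The model is then
LAN by Proposition~\ref{p:lan}. The local asymptotic minimax theorem (H\'ajek
1972; Ibragimov and Has'minskii 1981, Section II.12) bounds the maximal risk
over $|(\theta'-\theta)\delta_n|\le R$ from below by $\E[L(\xi J^{-1/2})]$, as
$n\to\infty$ and then $R\to\infty$. On these neighbourhoods $J_n(\theta')\to J$
uniformly, which gives~(\ref{hajek}).

We call $\bar\theta_n$ \emph{efficient on $\K$ for $L$} if
$\sup_\K|\mathcal E_n|\to0$. It then attains the bound~(\ref{hajek}). When
$J_n$ converges uniformly to a continuous limit, this gives the usual local
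asymptotic minimax property.

\subsection{Maximum likelihood estimator}\label{s:mle}

Let $\widehat\theta_n$ be any measurable maximizer of $\Lambda_n$ on $\bT$. Put
$\widehat w_n:=(\widehat\theta_n-\theta)\delta_n$ and
$\xi_n:=\Delta_nJ_n(\theta)^{-1}$.

\begin{theorem}\label{t:mle}
Assume A1, A2 and A3.
\begin{itemize}
\item[(i)] For each $\eta\in(0,1)$ there is $C_\eta$ such that, for large $n$
and all $x\ge0$,
$$\sup_{\theta\in\K}\Prob_\theta\big[H_n(\theta,\widehat\theta_n)\ge x\big]
\le C_\eta\,\ee^{-(1-\eta)x}.$$
\item[(ii)] Under A4, $\widehat w_n$ is asymptotically tight, uniformly on
$\K$. If also $\K\subset\Theta$, then uniformly on $\K$ the difference
$\widehat w_n-\xi_n$ tends to $0$ in probability and
$$(\widehat\theta_n-\theta)\,\delta_nJ_n(\theta)^{1/2}\longrightarrow
\cN_d(0,\Id)\quad\mbox{in law}.$$
In this case $\widehat\theta_n$ is efficient on $\K$ for every bounded $L\in\cL$.
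\item[(iii)] If $0<r<\chi(\K)$, then
$\limsup_n\sup_\K\E_\theta|\widehat w_n|^r<\infty$. If also $\K\subset\Theta$,
then $\widehat\theta_n$ is efficient on $\K$ for every $L\in\cL$ with
$L(w)\le C(1+|w|^r)$.
\item[(iv)] Conversely, for any estimators $\bar\theta_n$ and any $\nu>0$,
$$\sup_{\theta\in\bT}\Prob_\theta\big[|\bar\theta_n-\theta|_n\ge\nu/2\big]
\ge\frac12\exp\Big(-\mu_n(\nu)-C\sqrt{\mu_n(\nu)}\Big).$$
Hence no estimator is uniformly consistent on $\bT$ when A4 fails. For
$r>\chi(\K)$ we have
$\limsup_n\sup_{\bT}\E_\theta|(\bar\theta_n-\theta)\delta_n|^r=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $\epsilon\le\eta/6$ such that $1/\epsilon$ is an even integer. We
prove that, for $\theta\in\K$,
\begin{equation}\label{dev}
\Prob_\theta\big[\exists\,w\in\cW_n:\ H_n(w)\ge x,\
Z_n(w)\ge\ee^{-\epsilon H_n(w)}\big]\le C\ee^{-(1-\eta)x}.
\end{equation}
This implies (i), because $Z_n(\widehat w_n)\ge1$.

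For each $w$ there is $z\in\{\epsilon,2\epsilon,\dots,1-\epsilon\}$ with
\begin{equation}\label{gridz}
\E_\theta[Z_n(w)^z]\le\ee^{-(1-2\epsilon)H_n(w)} .
\end{equation}
Indeed, suppose that $h$ is maximal at $z_0\le1/2$, and let $z$ be the first
grid point with $z\ge z_0$. Concavity gives
$h(z)\ge h(z_0)(1-z)/(1-z_0)\ge(1-2\epsilon)h(z_0)$. The case $z_0>1/2$ is
symmetric.

Fix an integer $j\ge0$. Lemma~\ref{l:cover}, which rests on
Proposition~\ref{p:alias}, covers the shell $\{j\le H_n(w)<j+1\}$ by
$C\ee^{\epsilon j}$ unit balls. The shell is therefore a union of at most
$C\ee^{\epsilon j}$ sets $Q$ of diameter at most $2$, on each of
which~(\ref{gridz}) holds with a single $z$. On such a set put $m=d+1$ and
$U_w:=Z_n(w)^{z(1-\epsilon)/m}$. Then
$$\|U_w\|_{m/(1-\epsilon)}\le\ee^{-(1-3\epsilon)j/m},\qquad
|U_w-U_{w'}|\le(U_w+U_{w'})\,|\ln Z_n(w)-\ln Z_n(w')| .$$
H\"older's inequality, Lemma~\ref{l:incr} with exponent $m/\epsilon$
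and~(\ref{equiv}) give
$$\|U_w-U_{w'}\|_m\le C(1+j)\,\ee^{-(1-3\epsilon)j/m}|w-w'| .$$
By~(\ref{chain}), $\E_\theta[\sup_QU_w^m]\le C(1+j)^m\ee^{-(1-3\epsilon)j}$.
If $Z_n(w)\ge\ee^{-\epsilon H_n(w)}$ at some $w\in Q$, then
$U_w^m\ge\ee^{-\epsilon(j+1)}$. By Markov's inequality this has probability at
most $C(1+j)^m\ee^{-(1-4\epsilon)j}$. Summing over $Q$ and over
$j\ge\lfloor x\rfloor$ proves~(\ref{dev}).

\medskip
(ii) By A3, (\ref{local}) and~(\ref{equiv}), we have $H_n(w)\ge c|w|^2$ when
$|\theta'-\theta|_n\le\nu_0$. Hence
\begin{equation}\label{lowH}
H_n(w)\ge\min\{c|w|^2,\mu_n(\nu_0)\}\qquad(w\in\cW_n),
\end{equation}
and tightness follows from (i) and A4.

Now let $\K\subset\Theta$ and take any sequence of true values in $\K$. Each
ball $\{|w|\le R\}$ lies in $\cW_n$ for large $n$. The quadratic part of
$\ln Z_n(w)$ equals $-(w-\xi_n)J_n(w-\xi_n)^*/2$ up to a term free of $w$. On
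the event $\{|\widehat w_n|\le R,\,|\xi_n|\le R\}$, the inequality
$Z_n(\widehat w_n)\ge Z_n(\xi_n)$ thus yields
$$\kappa|\widehat w_n-\xi_n|^2\le4\sup_{|w|\le R}|r_n(w)| .$$
Both sequences are tight, so $\widehat w_n-\xi_n\to0$ in probability by
Proposition~\ref{p:lan}. Every subsequence has a further subsequence along
which $J_n\to J\ge\kappa\Id$, and there $\widehat w_n$ converges in law to
$\cN_d(0,J^{-1})$. This proves uniform asymptotic normality. It also proves
efficiency for bounded $L$, since $L$ is continuous almost everywhere.

\medskip
(iii) Take $r<r'<r''<\chi(\K)$. For large $n$,
\begin{equation}\label{lowH2}
H_n(w)\ge\min\{c|w|^2,r''\ln|w|\}\ge r''\ln|w|-C\qquad(w\in\cW_n).
\end{equation}
Part (i) with $1-\eta=r'/r''$ gives $\Prob_\theta[|\widehat w_n|\ge R]\le
CR^{-r'}$ for $R\ge1$. So $|\widehat w_n|^r$ is uniformly integrable, and the
argument of (ii) extends to the stated losses.

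\medskip
(iv) For any norm $\|\cdot\|$, an estimator cannot be at distance less than
$\|\theta-\theta'\|/2$ from both $\theta$ and $\theta'$. The sum of the two
error probabilities is then at least $\E_\theta[\min(1,Z_n(w))]$, and
Lemma~\ref{l:test} gives
\begin{equation}\label{two}
\max_{\vartheta\in\{\theta,\theta'\}}\Prob_\vartheta
\Big[\|\bar\theta_n-\vartheta\|\ge\frac{\|\theta-\theta'\|}2\Big]
\ge\frac12\,\ee^{-H_n(w)-C\sqrt{H_n(w)}} .
\end{equation}
The norm $|\cdot|_n$ yields the first claim. If $\chi(\K)<r'<r$, there are,
along a subsequence, pairs with $|w|\to\infty$ and $H_n(w)\le r'\ln|w|$.
By~(\ref{two}) with $\|\theta\|=|\theta\delta_n|$, the maximal moment of order
$r$ is at least $|w|^{r-r'-o(1)}$, which tends to infinity.
\end{proof}

Applying the theorem to $\bT$ and to its compact subsets, we obtain the
following characterization.

\begin{corollary}
Assume A1 and A2, and that $J_n\ge\kappa\Id$ on $\Theta$ for some $\kappa>0$
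and all large $n$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For every $\nu>0$, the infimum of $D_n(\theta,\theta')$ over
$|\theta-\theta'|_n\ge\nu$ tends to infinity.
\item[(b)] Some estimator is uniformly consistent on $\bT$.
\item[(c)] The normalized error $\widehat w_n$ is asymptotically tight
uniformly on $\bT$, and on each compact subset of $\Theta$ the estimator
$\widehat\theta_n$ is uniformly asymptotically normal and efficient for all
bounded $L\in\cL$.
\end{itemize}
Moreover, the maximal normalized moment of order $r>0$ stays bounded for
$\widehat\theta_n$ if $r<\chi(\bT)$, and for no estimator if $r>\chi(\bT)$.
\end{corollary}

\subsection{Bayesian estimator}\label{s:bayes}

Let $\pi(\cdot)$ be a bounded, continuous and positive prior density on
$\Theta$, and let $s>0$. The Bayesian estimator $\widetilde\theta_n$ is a
measurable minimizer over $\bar\theta\in\bT$ of the posterior mean of
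$|(\bar\theta-\vartheta)\delta_n|^s$, where $\vartheta$ denotes the random
parameter. In the variable $w$, the posterior density $q_n(w)$ is proportional
to $Z_n(w)\pi(\theta+w\delta_n^{-1})$. Let $q_n^0$ be the density of
$\cN_d(\xi_n,J_n(\theta)^{-1})$, and put
$\widetilde w_n:=(\widetilde\theta_n-\theta)\delta_n$.

\begin{theorem}\label{t:bayes}
Assume A1--A4 with $\K\subset\Theta$. Then $\int|q_n-q_n^0|\to0$ in
probability, uniformly on $\K$. If $s\le1$ or $\chi(\K)=\infty$, then
$\widetilde w_n-\xi_n\to0$ in the same sense, so that $\widetilde\theta_n$ is
uniformly asymptotically normal and efficient on $\K$ for bounded $L\in\cL$. If
$\chi(\K)=\infty$, it is efficient on $\K$ for every $L\in\cL$.
\end{theorem}

\begin{proof}
Let $I_n:=\int_{|w|\le1}Z_n(w)\,dw$. Jensen's inequality and
Proposition~\ref{p:lan} give $\E_\theta[I_n^{-1}]\le C$. The prior is bounded
from above, and from below near $\K$. Outside the event in~(\ref{dev}), taken
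with $\eta=1/2$, we thus have
$$\int_{H_n\ge x}q_n\le\frac C{I_n}\int_{H_n\ge x}\ee^{-\epsilon H_n(w)}dw
\le\frac C{I_n}\,\ee^{-\epsilon x/2},$$
where the last step uses Lemma~\ref{l:cover} on each shell. Consequently
\begin{equation}\label{post}
\E_\theta\Big[\int_{H_n\ge x}q_n\Big]\le C\ee^{-cx}.
\end{equation}
By~(\ref{lowH}), the mass that $q_n$ gives to $\{|w|>R\}$ vanishes in
probability as $n\to\infty$ and then $R\to\infty$. The same is true of $q_n^0$.
By Proposition~\ref{p:lan} and the continuity of the prior, the ratio of the
two densities conditioned on $\{|w|\le R\}$ tends uniformly to $1$ in
probability. This proves the first claim.

If $\chi(\K)=\infty$, then~(\ref{lowH2}) and~(\ref{post}) give
\begin{equation}\label{postmom}
\limsup_n\sup_{\theta\in\K}\E_\theta\Big[\int|w|^rq_n(w)\,dw\Big]<\infty
\qquad\mbox{for all }r>0 .
\end{equation}
In that case $\int(1+|w|^s)|q_n-q_n^0|\to0$ in probability, by the
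Cauchy--Schwarz inequality.

The point $\widetilde w_n$ minimizes
$\Psi_n(y):=\int(|y-w|^s-|w|^s)q_n(w)\,dw$ on $\cW_n$. Define $\Psi_n^0$ in the
same way with $q_n^0$. The bracket is bounded in absolute value by $|y|^s$ if
$s\le1$, and always by $C(1+|y|^s)(1+|w|^s)$. In both cases of the theorem,
therefore,
$$\sup_y\frac{|\Psi_n(y)-\Psi_n^0(y)|}{1+|y|^s}\longrightarrow0
\quad\mbox{in probability}.$$
Now $\Psi_n^0(y)-\Psi_n^0(\xi_n)=\psi_{J_n}(y-\xi_n)$, where
$\psi_J(y):=\E|y-\xi J^{-1/2}|^s-\E|\xi J^{-1/2}|^s$. Translating a centred
ball cannot increase its mass under a centred Gaussian law (Anderson 1955). For
a small ball the mass decreases strictly, as the density has a strict maximum
at $0$. Hence $\psi_J(y)>0$ for $y\ne0$. By continuity and the growth at
infinity, $\psi_J(y)\ge c_\nu(1+|y|^s)$ for $|y|\ge\nu$ and
$\kappa\Id\le J\le C\Id$. With probability tending to one, $\xi_n\in\cW_n$ and
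so $\Psi_n(\widetilde w_n)\le\Psi_n(\xi_n)$. Since $\xi_n$ is tight, this gives
$$\psi_{J_n}(\widetilde w_n-\xi_n)\le o_{\Prob}(1)
\big(1+|\widetilde w_n-\xi_n|^s\big),$$
and thus $\widetilde w_n-\xi_n\to0$ in probability.

Finally, $\Psi_n(\widetilde w_n)\le\Psi_n(0)$ implies
$|\widetilde w_n|^s\le2^{s+1}\int|w|^sq_n$. When $\chi(\K)=\infty$, Jensen's
inequality and~(\ref{postmom}) then bound all the moments of $\widetilde w_n$.
Efficiency follows as in Theorem~\ref{t:mle}.
\end{proof}

\section{Trigonometric models}\label{s:trig}

\subsection{Mean sampling rate above the Nyquist rate}

Consider
$$f(\alpha,t)=a_0+\sum_{j=1}^ka_j\sin(\omega_jt+\varphi_j),\qquad
\sigma^2(\beta,t)=b_0+\sum_{j=1}^lb_j\sin(\lambda_jt+\psi_j).$$
The set $\Theta$ is a product of bounded open intervals. The phases range over
$(-\pi,\pi)$, the amplitudes $a_j,b_j$ with $j\ge1$ have a positive lower
bound, and $\inf\sigma^2>0$. The closures of the ranges of
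$\omega_1,\dots,\omega_k$ are disjoint subsets of $(0,\Omega]$, and likewise
for $\lambda_1,\dots,\lambda_l$.

\begin{proposition}\label{p:nyq}
Let $T_n\to\infty$, and assume one of the following:
\begin{itemize}
\item[(a)] condition~(\ref{nc}) holds and $\liminf_n n/T_n>\Omega/\pi$;
\item[(b)] $l=0$ and $\limsup_n\max_i\tau_i<\pi/\Omega$.
\end{itemize}
Then A1, A2 and~(\ref{strong}) hold for every compact $\K\subset\Theta$. Hence
the maximum likelihood and Bayesian estimators are uniformly asymptotically
normal and efficient on $\K$ for every $L\in\cL$.
\end{proposition}

Case (a) allows gaps of length comparable to $T_n$. Case (b) is the maximal gap
condition of irregular sampling theory (Gr\"ochenig 1992). The proof combines a
count of zeros with the Tur\'an--Nazarov inequality, an idea used for point
samples by Friedland and Yomdin (2011) and by Batenkov, Sarig and Yomdin
(2013). We need two facts on a nonzero sum
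$\phi(t)=\sum_{j=1}^Nc_j\ee^{\ii\zeta_jt}$ with
$\zeta_j\in[-\Omega,\Omega]$. First, $\phi$ has at most $\Omega T/\pi+N$ zeros
in $[0,T]$ (P\'olya and Szeg\H{o} 1972, Part III, Problem 206.2). Second, for
every $E\subset[0,T]$ of positive measure,
$$\|\phi\|_\infty:=\sup_{[0,T]}|\phi|\le(CT/|E|)^{N-1}\sup_E|\phi|$$
with an absolute constant $C$ (Nazarov 1993). Apply this to the part of $E$
where $|\phi|$ is at most twice its mean over $E$, which has measure at least
$|E|/2$. We get
\begin{equation}\label{turan}
\frac1{|E|}\int_E|\phi|\ge c_{\eta,N}\|\phi\|_\infty\qquad\mbox{if }|E|\ge\eta T .
\end{equation}

\begin{proof}
Assumptions A1 and A2 are immediate. For $\alpha'\neq\alpha$ let
$\phi:=f(\alpha,\cdot)-f(\alpha',\cdot)$ and
$\varrho:=\min(1,|\alpha-\alpha'|_n)$. We first show that
$\|\phi\|_\infty\ge c\varrho$. Write $\phi=\sum_{|j|\le k}\phi_j$, with
$\phi_0=a_0-a_0'$, $\phi_{-j}=\overline{\phi_j}$ and
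$$\phi_j(t)=c_j\ee^{\ii\omega_jt}-c_j'\ee^{\ii\omega_j't},\qquad
c_j=a_j\ee^{\ii\varphi_j}/(2\ii)\qquad(j\ge1).$$
For $j\ne j'$ we have
$T^{-1}\int_0^T\phi_j\overline{\phi_{j'}}=O(\varrho^2/T)$. If $\varrho=1$, this
holds because the frequency ranges are separated. If $\varrho<1$, it follows by
an integration by parts, since $\ee^{-\ii\omega_jt}\phi_j$ is $O(\varrho)$ on
$[0,T]$ and has derivative $O(\varrho/T)$. Next put
$y=T(\omega_j'-\omega_j)$ and $\zeta=\int_0^1\ee^{\ii ys}ds$. Then
$1-|\zeta|^2\ge c\min(1,y^2)$ and $|1-\zeta|^2\le4\min(1,y^2)$, so
$$\frac1T\int_0^T|\phi_j|^2=|c_j-c_j'\zeta|^2+|c_j'|^2(1-|\zeta|^2)
\ge c\big(|c_j-c_j'|^2+\min(1,y^2)\big).$$
On $\K$ the phases stay away from $\pm\pi$, whence
$|c_j-c_j'|\ge c(|a_j-a_j'|+|\varphi_j-\varphi_j'|)$. Summing, we obtain
$\|\phi\|_\infty^2\ge T^{-1}\int_0^T\phi^2\ge c\varrho^2$.

Call an interval $(t_{i-1},t_i)$ \emph{good} if $\phi$ has no zero in it. For a
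good interval, $|f_i(\alpha)-f_i(\alpha')|$ is the mean of $|\phi|$ over that
interval. At most $\Omega T/\pi+4k+1$ intervals are not good.

In case (b) the good intervals have total length at least $\eta T$ for some
$\eta>0$. By~(\ref{turan}),
$\rho_p\ge T^{-1}\sum_i\tau_i|f_i(\alpha)-f_i(\alpha')|\ge c\|\phi\|_\infty$.
Besides, $\rho_q=|b_0-b_0'|$.

In case (a) there are $\eta,\delta\in(0,1)$ such that at least $2\eta n$ good
intervals have length at least $\delta T/n$. Order them by the mean of $|\phi|$
and apply~(\ref{turan}) to the union of the $\lfloor\eta n\rfloor$ with the
smallest means. It follows that
$|f_i(\alpha)-f_i(\alpha')|\ge c\|\phi\|_\infty$ on the remaining ones, of
which there are at least $\eta n$. Their weights $\tau_i/T$ are at least
$\delta/n$, so $\rho_p\ge c\|\phi\|_\infty$. The same argument applies to
$\sigma^2(\beta,\cdot)-\sigma^2(\beta',\cdot)$ with the weights $1/n$.
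\end{proof}

The constant $\Omega/\pi$ cannot be lowered. For a constant delay
$\tau>\pi/\Omega$, the frequencies $\omega$ and $2\pi/\tau-\omega$ near
$\pi/\tau$ give the same observations once the amplitude and the phase are
adjusted, as in the next example.

\subsection{Removing an alias with few observations}

Irregular sampling is known to give access to frequencies beyond the Nyquist
limit (see e.g.\ Eyer and Bartholdi 1999). Theorem~\ref{t:mle} shows how little
irregularity is needed. Let $f(\alpha,t)=a\sin(\omega t+\varphi)$, let $\sigma$
be a known constant, and let $\alpha=(a,\varphi,\omega)$ range over
$$\Theta=(a_-,a_+)\times(-\pi,\pi)\times(\omega_-,2\pi-\omega_-),\qquad
a_->0,\quad 0<\omega_-<\pi .$$
We observe $X$ at the integers $0,\dots,T$ and at the $m_n$ further instants
$1/2,3/2,\dots,m_n-1/2$, where $m_n=n-T=o(n)$. The alias of $\alpha$ is
$$\alpha^\circ:=\big(a(2\pi-\omega)/\omega,\,-\varphi,\,2\pi-\omega\big).$$
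The primitives $-(a/\omega)\cos(\omega t+\varphi)$ for $\alpha$ and
$\alpha^\circ$ are equal at the integers and opposite at the half-integers. Let
$\K\subset\Theta$ be a nonempty compact set, invariant under
$\alpha\mapsto\alpha^\circ$, on which $\omega\ne\pi$. Put
$\Gamma:=\min_\K a^2/(\omega\sigma)^2$.

\begin{proposition}
Assumptions A1--A3 hold. Assumption A4 holds if and only if $m_n\to\infty$, and
$$\chi(\K)=\frac{2\Gamma}3\,\liminf_{n\to\infty}\frac{m_n}{\ln n}.$$
\end{proposition}

\begin{proof}
Let $\rho^0$ be the pseudo-distance $\rho_p$ of the integer grid. Refining the
grid increases $\rho_p$, so $\rho_p\ge\rho^0$. We claim that
\begin{equation}\label{twosheets}
\rho^0(\alpha,\alpha')\ge
c\min\big(1,|\alpha'-\alpha|_n,|\alpha'-\alpha^\circ|_n\big)
\qquad(\alpha\in\K,\ \alpha'\in\bT).
\end{equation}
The alias map is an involution, Lipschitz for $|\cdot|_n$, and applying it to
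either argument leaves $\rho^0$ unchanged. After enlarging the range of the
amplitude, we may thus suppose that $\omega'\le\pi$ and $\omega\le\pi-2\eta$,
with $\eta>0$ depending on $\K$. If $\omega'\le\pi-\eta$, we use
Proposition~\ref{p:nyq}(b). Otherwise $\omega\pm\omega'$ and $2\omega$ stay
away from $2\pi\mathbb Z$. The sequence of mean increments
$(2a/\omega)\sin(\omega/2)\sin(\omega(i-1/2)+\varphi)$ then has mean square
bounded from below, and its mean product with the sequence for $\alpha'$ is
$O(1/T)$. So $\rho^0\ge c$, and~(\ref{twosheets}) is proved. As in Remark~2, it
implies A3, because $\alpha^\circ\in\K$.

Here $H_n=T\rho_p^2/(8\sigma^2)$, and
$$H_n(\alpha,\alpha^\circ)=\frac{2a^2}{\omega^2\sigma^2}\sum_{i=1}^{m_n}
\cos^2\big(\omega(i-1/2)+\varphi\big)=\frac{a^2m_n}{\omega^2\sigma^2}+O(1).$$
Suppose that $|\alpha'-\alpha|_n\ge\nu$ and
$H_n(\alpha,\alpha')\le H_n(\alpha,\alpha^\circ)=o(T)$.
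Then~(\ref{twosheets}) forces $|\alpha'-\alpha^\circ|_n=o(1)$. By~(\ref{grad}),
the $2m_n$ short intervals alone contribute
$H_n(\alpha,\alpha^\circ)-o(m_n)$ to $H_n(\alpha,\alpha')$. Therefore
$\mu_n(\nu)=(\Gamma+o(1))m_n+O(1)$. Finally
$\ln|(\alpha'-\alpha)\delta_n|\le\frac32\ln n+O(1)$, with equality for
$\alpha'=\alpha^\circ$. This gives the value of $\chi(\K)$.
\end{proof}

So any diverging number of extra observations makes the maximum likelihood
estimator asymptotically normal and efficient for bounded losses. It is
efficient for the quadratic loss if $\liminf m_n/\ln n>3/\Gamma$. If this lower
limit is smaller than $3/\Gamma$, inequality~(\ref{two}) for the pairs
$(\alpha,\alpha^\circ)$ shows that no estimator has a bounded normalized
quadratic risk on $\K$.

\subsection{A degenerate alias}

Assumption A3 cannot be replaced by a lower bound for $J_n$ on $\K$ alone. Take
$t_i=i$ and $\sigma=1$. Let $E$ be a union of sampling intervals, $m_n$ of
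which lie in $[0,n]$, with $m_n\to\infty$ and $m_n=o(\ln n)$. For
$(a,\omega)\in(-1,2)\times(1/2,2)$ put
$$f(a,\omega,t)=a\quad(t\in E),\qquad
f(a,\omega,t)=a\sin\omega t+(1-a)^2\sin t\quad(t\notin E),$$
and let $\K=\{(1,1)\}$. Write $\varrho:=\min(1,|(a,\omega)-(1,1)|_n)$. For
$|a-1|\le\nu\le1/2$, Proposition~\ref{p:nyq}(b) and the triangle inequality
give $\rho_p\ge(c-C\sqrt{m_n/n}-\nu)\varrho$. Fix $\nu$ so small that this
submodel satisfies~(\ref{strong}). Then $J_n(1,1)$ is bounded from below, and
by Theorem~\ref{t:mle} and Proposition~\ref{p:lan} the maximum of $\ln Z_n$
over the submodel is bounded in probability. For $|a-1|>\nu$ we have
$D_n^2\ge\nu^2m_n$. So the full model satisfies A1, A2 and A4.

Let $x_\omega:=(\int_{i-1}^i\sin\omega t\,dt)_{i\le n}$ and
$W:=(W_i)_{i\le n}$. For the frequencies $\omega=2\pi j/n$ in $(3/2,2)$, the
vectors $x_\omega$ are orthogonal with norms of order $\sqrt n$. There are at
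least $cn$ of them, so with probability tending to one some of them satisfies
$Wx_\omega^*\ge c\sqrt{n\ln n}$. Take this $\omega$ and
$a=\eta\sqrt{(\ln n)/n}$. The mean of the increments differs from the true one
by $ax_\omega+(a^2-2a)x_1$, plus a vector with at most $m_n$ nonzero entries,
all bounded. Hence $\ln Z_n\ge(c\eta-C\eta^2-o_\Prob(1))\ln n$ at this point,
which diverges for small $\eta$. Thus $|\widehat a_n-1|>\nu$ with probability
tending to one, and the maximum likelihood estimator is inconsistent.

\section{Appendix A}

We keep the notation of Section~\ref{s:lan}.

\begin{lemma}\label{l:incr}
Under A1, for $m\ge2$, $\theta\in\bT$ and $w,w'\in\cW_n$, we have
$\|\Delta_n\|_m\le C_m$ and
$$\|\ln Z_n(w)-\ln Z_n(w')\|_m\le C_m\big(1+D_n^2(w)+|w-w'|^2\big)|w-w'| .$$
\end{lemma}

\begin{proof}
The gradient of $\ln Z_n$ at $w$ is given by~(\ref{score}), with the
coefficients evaluated at $\theta'$ and with $W_i$ replaced by
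$W_i'=\sqrt{1-\gamma_i}\,(W_i-e_i)$. Note that
$$W_i'^2-1=(1-\gamma_i)(W_i^2-1-2e_iW_i+e_i^2)-\gamma_i .$$
The squares of the coefficients in~(\ref{score}) have a bounded sum, the
$\gamma_i$ are bounded, and $\sum_i(e_i^2+\gamma_i^2)\le CD_n^2(w)$. By the
Cauchy--Schwarz inequality, the mean of the gradient has norm at most
$C(D_n(w)+D_n^2(w))$. For independent centred variables, the
Marcinkiewicz--Zygmund inequality gives
$\|\sum_iU_i\|_m^2\le C_m\sum_i\|U_i\|_m^2$. So the centred part has $L^m$ norm
at most $C_m(1+D_n(w))$. The choice $w=0$ bounds $\Delta_n$. For the second
bound we integrate along the segment $[w,w']$, on which
$D_n\le D_n(w)+M|w-w'|$.
\end{proof}

\begin{lemma}\label{l:cover}
Assume A1--A3 and let $\eta>0$. For large $n$, all $\theta\in\K$ and all
$x\ge0$, the set $\{w\in\cW_n:H_n(w)\le x\}$ is covered by at most
$C_\eta\ee^{\eta x}$ balls of radius $1$.
\end{lemma}

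\begin{proof}
By~(\ref{equiv}) it suffices to cover, for $R\ge1$ and any $\eta>0$, each of
the sets
$$\{u:\sqrt T\rho_p(\alpha,\alpha')\le R\},\qquad
\{v:\sqrt n\rho_q(\beta,\beta')\le R\}$$
by $C_\eta\ee^{\eta R^2}$ balls of radius $1/2$.

Let $R\le\epsilon_0\sqrt T$. By Proposition~\ref{p:alias}, the corresponding
values $\alpha'$ can be split into a bounded number of pieces of
$|\cdot|_n$-diameter at most $\nu_0$. Let $\alpha',\alpha''$ lie in the same
piece. Assumption A3 applies at $(\alpha',\beta)$, so~(\ref{local}) gives
$c|\alpha'-\alpha''|_n\le\rho_p(\alpha',\alpha'')\le2R/\sqrt T$. In the
variable $u$ each piece has diameter at most $CR$, and $CR^p$ balls suffice. If
$R>\epsilon_0\sqrt T$, every admissible $u$ satisfies
$|u|\le CT^{3/2}\le CR^3$, and $CR^{3p}$ balls suffice.

For the second set, the case $R\le\epsilon_0\sqrt n$ is identical. Otherwise we
cover all admissible $v$ by $Cn^{q/2}T^l$ balls. This number is $\ee^{o(n)}$ by
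A2, and $n<R^2/\epsilon_0^2$.
\end{proof}

The last lemma uses the change of measure of Shannon, Gallager and Berlekamp
(1967).

\begin{lemma}\label{l:test}
Under A1,
$\E_\theta[\min(1,Z_n(w))]\ge\exp\big(-H_n(w)-C\sqrt{H_n(w)}\big)$.
\end{lemma}

\begin{proof}
Write $Z=Z_n(w)$ and $H=H_n(w)$. We may assume $H>0$, so that $h$ is maximal at
some $z\in(0,1)$. Under the probability $d\mathrm Q=\ee^HZ^zd\Prob_\theta$, the
variable $\ln Z$ has mean $-h'(z)=0$. Under $\mathrm Q$ the $W_i$ are
independent and Gaussian, with bounded variances $(1-z\gamma_i)^{-1}$ and with
means between $0$ and $e_i$. By~(\ref{logZ}) and~(\ref{equiv}), the variance of
$\ln Z$ under $\mathrm Q$ is at most $C\sum_i(e_i^2+\gamma_i^2)\le CH$.
Jensen's inequality now gives
$$\E_\theta[\min(1,Z)]=\ee^{-H}\E_{\mathrm Q}[\min(Z^{-z},Z^{1-z})]
\ge\ee^{-H-\E_{\mathrm Q}|\ln Z|}\ge\ee^{-H-C\sqrt H},$$
which is the claim.
\end{proof}

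\section{Appendix B}

Here we prove Proposition~\ref{p:alias}. The idea is that averaging over many
separated frequency vectors nearly cancels the derivatives in one suitable
direction, as integration over a period would. If all these vectors were
near-aliases, an integration by parts would make the information in that
direction vanish.

Fix a finite partition of $[0,1]$ into intervals, and let $\ell(s)$ be the
length of the interval containing $s$. Let $\Pi$ be the orthogonal projection
of $L^2[0,1]$ which averages over each interval. Let $s$ be uniform on $[0,1]$
and, given $s$, let $s'$ be uniform on the interval containing $s$. Then
$\langle\Pi\phi,\psi\rangle=\E[\phi(s)\psi(s')]$ for real $\phi,\psi$. We call
a family \emph{separated} if its mutual distances are at least $1$. For
separated real numbers $\zeta_j$ we have the large sieve inequality and its
dual form, with an absolute constant $C_0$ (Montgomery and Vaughan 1974):
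\begin{equation}\label{sieve}
\int_0^1\Big|\sum_jc_j\ee^{\ii\zeta_js}\Big|^2ds\le C_0\sum_j|c_j|^2,\qquad
\sum_j\Big|\int_0^1\phi(s)\ee^{\ii\zeta_js}ds\Big|^2\le C_0\|\phi\|^2 .
\end{equation}

\begin{lemma}\label{l:sum}
For real numbers $\zeta_j,\xi_j$ let
$\Sigma:=N^{-1}\sum_{j=1}^N\ee^{\ii\zeta_js+\ii\xi_j(s'-s)}$. There is an
absolute constant $C$ such that, for every partition,
\begin{itemize}
\item[(a)] $\E|\Sigma|\le CN^{-1/12}$ if the $\zeta_j$ are separated;
\item[(b)] $\E\big[|s'-s|\,|\Sigma|\big]\le CN^{-1/2}$ if the $\xi_j$ are
separated.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|s'-s|\le\ell(s)\le1$, and the conditional density of $s'$ is at most
$1/\ell(s)$. Hence in case (b)
$$\E\big[|s'-s|^2|\Sigma|^2\,\big|\,s\big]\le\int_0^1|\Sigma|^2ds'\le C_0/N .$$

For (a), put $K_\xi(s):=\E[\ee^{\ii\xi(s'-s)}|\,s]$. Then
$|K_\xi|\le\min(1,2/(\ell|\xi|))$ and $|K_\xi-K_{\xi'}|\le\ell|\xi-\xi'|$. Let
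$R\ge1$ be an integer and let $[x]$ denote the point of $[-R,R]$ nearest to
$x$. For fixed $s$, replacing $\xi$ by $[\ell\xi]/\ell$ changes $K_\xi(s)$ by
at most $4/R$. So
$$|K_\xi-K_{\xi'}|\le\big|[\ell\xi]-[\ell\xi']\big|+8/R .$$
The map $\xi\mapsto[\ell(s)\xi]$ is nondecreasing for every $s$. With
$F(\xi):=\int_0^1[\ell(s)\xi]\,ds\in[-R,R]$, we get
$$\int_0^1|K_\xi-K_{\xi'}|\,ds\le|F(\xi)-F(\xi')|+8/R .$$
Cut $[-R,R]$ into intervals of length $1/R$. We obtain a set of at most $2R^2$
functions, bounded by $1$, which approximates every $K_\xi$ within $9/R$ in
$L^1$. Fix $j'$, and apply the second inequality in~(\ref{sieve}) and the
Cauchy--Schwarz inequality to each function of this set. This yields
$$\sum_{j=1}^N\Big|\int_0^1\ee^{\ii(\zeta_j-\zeta_{j'})s}
K_{\xi_j-\xi_{j'}}(s)\,ds\Big|\le\frac{9N}R+2R^2\sqrt{C_0N}.$$
Since $\E|\Sigma|^2$ is the average of these integrals over $j$ and $j'$, it is
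at most $9/R+2R^2\sqrt{C_0/N}$. Take $R=\lceil N^{1/6}\rceil$.
\end{proof}

\begin{lemma}\label{l:count}
Given $k\ge1$, $M$, $\kappa>0$ and a modulus $\varpi$, there are $\epsilon_1>0$
and $N_1$ with the following property. Let $\Phi:\R^k\times[0,1]\to\R$ be Borel
and $2\pi$-periodic in each coordinate of $x\in\R^k$. Suppose that
$|\Phi|\le M$, $|\nabla_x\Phi|\le M$, and that $\nabla_x\Phi(\cdot,s)$ has
modulus $\varpi$ for every $s$. Put $\phi_y(s):=\Phi(sy,s)$, and let
$\partial_{\be}$ be the derivative in $y$ along $\be$. For any partition, a
separated set $\mathcal Y\subset\R^k$ such that
$$\|\Pi(\phi_y-\phi_{y'})\|\le\epsilon_1,\qquad
\|\Pi\partial_{\be}\phi_y\|^2\ge\kappa\qquad(y,y'\in\mathcal Y,\ |\be|=1)$$
has at most $N_1$ elements.
\end{lemma}

\begin{proof}
All the constants below depend only on $k,M,\kappa,\varpi$.

(i) \emph{Smoothing.} The Fej\'er mean of order $m$ of $\Phi(\cdot,s)$ is a
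trigonometric polynomial with frequencies in $\{-m,\dots,m\}^k$. This
polynomial and its gradient are bounded by $M$. They approximate $\Phi$ and
$\nabla_x\Phi$ uniformly within some $\eta_m\to0$, which depends only on
$k,M,\varpi$. Choose $m_1$ with $M\eta_{m_1}\le\kappa/4$. Let $M_1$ bound the
second directional derivatives of all trigonometric polynomials of order $m_1$
bounded by $M$, and put $\epsilon_1:=\kappa/(8M_1)$. Then choose $m_2\ge m_1$
with $\eta_{m_2}\le\min(\epsilon_1,\kappa/(4M))$. Define $\phi_y^{(1)}$ and
$\phi_y^{(2)}$ like $\phi_y$, from the Fej\'er means of orders $m_1$ and $m_2$.

Fix $y_0\in\mathcal Y$. For a unit vector $\be$ let
$$\Psi(y):=\big\langle\Pi(\phi_y^{(2)}-\phi_{y_0}),\,
\partial_{\be}\phi_y^{(1)}\big\rangle .$$
At each $y\in\mathcal Y$,
\begin{align}
\partial_{\be}\Psi(y)&=\big\langle\Pi\partial_{\be}\phi_y^{(2)},
\partial_{\be}\phi_y^{(1)}\big\rangle
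+\big\langle\Pi(\phi_y^{(2)}-\phi_{y_0}),\partial_{\be}^2\phi_y^{(1)}\big\rangle
\nonumber\\
&\ge\kappa-M\eta_{m_1}-M\eta_{m_2}-2\epsilon_1M_1\ \ge\ \kappa/4 .\label{pos}
\end{align}
On the other hand, expanding the two polynomials gives
\begin{equation}\label{expand}
\Psi(y)=\sum_{r,r'}\E\Big[c_{r,r'}(s,s')\,
\ee^{\ii s(r+r')\cdot y+\ii(s'-s)r'\cdot y}\Big],
\end{equation}
where $r,r'\in\{-m_2,\dots,m_2\}^k$. The functions $c_{r,r'}$ do not depend on
$y$ and are bounded by a constant, uniformly in $\be$.

\medskip
(ii) \emph{Choice of the direction.} Let $G:=\{-2m_2,\dots,2m_2\}^k$ and
$N\ge2$. We claim that if $\#\mathcal Y$ exceeds a number depending only on $N$
and $G$, then there are $y_1,\dots,y_N\in\mathcal Y$ and a unit vector $\be$
such that, for each $r\in G$,
\begin{equation}\label{dich}
\be\cdot r=0\quad\mbox{or}\quad r\cdot y_1,\dots,r\cdot y_N
\mbox{ are separated.}
\end{equation}
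As $G$ is finite, there is an integer $Q$ such that the inequalities
$|r\cdot y|\le1/Q$ for $k$ linearly independent vectors $r\in G$ force $|y|<1$.
Among $P^2Q$ real numbers, either $P$ are separated or $P$ lie in an interval
of length $1/Q$. Indeed, if no $P$ of them are separated, all are covered by
fewer than $P$ intervals of length $1$. Apply this alternative to the numbers
$r\cdot y$, successively for each $r\in G$. Both properties pass to
subfamilies. We arrive at distinct $y_1,\dots,y_N$ such that, for each
$r\in G$, the numbers $r\cdot y_j$ are separated or lie in an interval of
length $1/Q$. The vectors $r$ of the second kind do not span $\R^k$, because
$|y_1-y_2|\ge1$. A unit vector orthogonal to them satisfies~(\ref{dich}).

\medskip
(iii) \emph{Averaging.} Differentiate~(\ref{expand}) along this $\be$ and
average over $y_1,\dots,y_N$. Let $\Sigma_{r,r'}$ be the sum of
Lemma~\ref{l:sum} with $\zeta_j=(r+r')\cdot y_j$ and $\xi_j=r'\cdot y_j$.
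By~(\ref{pos}),
$$\frac\kappa4\le C\sum_{r,r'}\Big(|\be\cdot(r+r')|\,\E|\Sigma_{r,r'}|
+|\be\cdot r'|\,\E\big[|s'-s|\,|\Sigma_{r,r'}|\big]\Big).$$
By~(\ref{dich}), each term either vanishes or is covered by Lemma~\ref{l:sum}.
So $\kappa/4\le CN^{-1/12}$, with $C$ independent of $N$. Fix $N$ so large that
this fails. The extraction in (ii) is then impossible, which bounds
$\#\mathcal Y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:alias}]
We begin with the signal. If $k=0$ the claim follows from the boundedness of
$A$, so let $k\ge1$. Subtracting the function $S(a^0,0,t)$, for a fixed
$a^0\in A_0$, changes neither $\rho_p$ nor $J_n$ and makes $S$ bounded. We
enlarge $M$ accordingly. Use the partition of $[0,1]$ by the points $t_i/T$.
For $\Phi(x,s)=S(a',x,Ts)$ and $y=T\omega'$, the function $\Pi\phi_y$ equals
$f_i(\alpha')$ on the $i$th interval. If $\rho_p(\alpha,\alpha')\le\kappa$,
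Assumption A3 at $(\alpha',\beta)$ therefore gives
$\|\Pi\partial_{\be}\phi_y\|^2\ge\kappa':=\kappa/M$ for all unit vectors
$\be\in\R^k$.

Let $\epsilon_1$ and $N_1$ be given by Lemma~\ref{l:count} for $\kappa'/4$, and
put $\epsilon_0:=\min(\kappa,\epsilon_1/4)$. Split $A_0$ into finitely many
pieces of diameter at most $\eta$, where $\eta\le1$, $M\eta\le\epsilon_1/4$ and
$\varpi(\eta)\le\sqrt{\kappa'}/2$. Fix a piece and a point $a^1$ in it, and
take $\Phi(x,s)=S(a^1,x,Ts)$. Consider the $\alpha'=(a',\omega')$ with $a'$ in
this piece and $\rho_p(\alpha,\alpha')\le\epsilon_0$. Replacing $a'$ by $a^1$
changes $\phi_y$ by at most $M\eta$ and $\partial_{\be}\phi_y$ by at most
$\varpi(\eta)$. So the points $y=T\omega'$ satisfy the two inequalities of
Lemma~\ref{l:count}, with $\kappa'/4$. A maximal separated family of them has
at most $N_1$ elements. Hence these $\alpha'$ are covered by $N_1$ balls of
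radius $2$. The number of pieces does not depend on $n$ or $\theta$, which
proves the claim for the signal.

For the variance we may assume $l\ge1$. If $\rho_q(\beta,\beta')\le\kappa$,
Assumption A3 at $(\alpha,\beta')$ gives
$n^{-1}\sum_i(\be\cdot\nabla g_i(\beta'))^2\ge2\kappa/M^2$ for all unit vectors
$\be$. By~(\ref{nc}) there is $\delta>0$ such that, for large $n$, the indices
with $\tau_i<\delta T/n$ contribute at most $\kappa/M^2$ to this sum. Let
$\upsilon(s)$ be $0$ on the intervals with these indices, and
$(T/(n\tau_i))^{1/2}\le\delta^{-1/2}$ on the others. For
$\Phi(x,s)=\upsilon(s)V(b',x,Ts)$ and $y=T\lambda'$, the function $\Pi\phi_y$
equals $\upsilon g_i(\beta')$ on the $i$th interval. The $L^2$ distance between
two such functions is at most $\rho_q$, and
$\|\Pi\partial_{\be}\phi_y\|^2\ge\kappa/M^2$. The argument above then applies
with $\kappa'=\kappa/M^2$ and with $M$ and $\varpi$ multiplied by
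$\delta^{-1/2}$. We keep the smaller of the two values of $\epsilon_0$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Anderson, T.W. (1955). The integral of a symmetric unimodal function over
a symmetric convex set and some probability inequalities. \emph{Proc. Amer.
Math. Soc.} 6, 170--176.
\item Batenkov, D., Sarig, N. and Yomdin, Y. (2013). Accuracy of algebraic
Fourier reconstruction for shifts of several signals. arXiv:1311.3468.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et
th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\item Dehay, D., El Waled, K. and Monsan, V. (2019). Parametric estimation for
a signal-plus-noise model from discrete time observations. arXiv:1903.06447.
\item Eyer, L. and Bartholdi, P. (1999). Variable stars: which Nyquist
frequency? \emph{Astron. Astrophys. Suppl. Ser.} 135, 1--3.
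\item Friedland, O. and Yomdin, Y. (2011). An observation on the
Tur\'an--Nazarov inequality. arXiv:1107.0039.
\item Golubev, G.K. (1988). Estimating the period of a signal of unknown shape
corrupted by white noise. \emph{Problems Inform. Transmission} 24, 288--299.
\item Gr\"ochenig, K. (1992). Reconstruction algorithms in irregular sampling.
\emph{Math. Comp.} 59, 181--194.
\item H\'ajek, J. (1972). Local asymptotic minimax and admissibility in
estimation. \emph{Proc. Sixth Berkeley Symp.} 1, 175--194.
\item Hall, P., Reimann, J. and Rice, J. (2000). Nonparametric estimation of a
periodic function. \emph{Biometrika} 87, 545--557.
\item Hannan, E.J. (1973). The estimation of frequency. \emph{J. Appl. Probab.}
10, 510--519.
\item Holbach, S. (2016). Local asymptotic normality for shape and periodicity
in the drift of a time inhomogeneous diffusion. arXiv:1610.04093.
\item H\"opfner, R. and Kutoyants, Yu.A. (2011). On frequency estimation of
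periodic ergodic diffusion process. arXiv:1108.5314.
\item Ibragimov, I.A. and Has'minskii, R.Z. (1981). \emph{Statistical
Estimation: Asymptotic Theory}. Springer.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality
restrictions. \emph{Ann. Statist.} 1, 38--53.
\item L\'evy-Leduc, C., Moulines, E. and Roueff, F. (2008). Frequency
estimation based on the cumulated Lomb--Scargle periodogram. arXiv:0801.0158.
\item Montgomery, H.L. and Vaughan, R.C. (1974). Hilbert's inequality.
\emph{J. London Math. Soc.} (2) 8, 73--82.
\item Nazarov, F.L. (1993). Local estimates for exponential polynomials and
their applications to inequalities of the uncertainty principle type.
\emph{Algebra i Analiz} 5(4), 3--66.
\item P\'olya, G. and Szeg\H{o}, G. (1972). \emph{Problems and Theorems in
Analysis I}. Springer.
\item Serra, P. (2026). A semi-parametric Bernstein--von Mises theorem at rate
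$n^{-3/2}$ for frequency estimation. arXiv:2611.00821.
\item Shannon, C.E., Gallager, R.G. and Berlekamp, E.R. (1967). Lower bounds to
error probability for coding on discrete memoryless channels I.
\emph{Information and Control} 10, 65--103.
\item van de Geer, S. (1990). Estimating a regression function. \emph{Ann.
Statist.} 18, 907--924.
\item van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\item Walker, A.M. (1971). On the estimation of a harmonic component in a time
series with stationary independent residuals. \emph{Biometrika} 58, 21--36.
\item Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares
estimation. \emph{Ann. Statist.} 9, 501--513.
\end{list}

\end{document}
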